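# When ordinary stopping times suffice for American option pricing with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Under proportional transaction costs, the known general representations of the upper hedging price of an American option use randomized stopping times. We determine the filtrations for which randomization is needed, in markets with finitely many assets, càdlàg prices and a strictly consistent price system. Suppose the filtration is conditionally atomless between any two dates, as it is whenever it carries a Brownian motion. Then the price of a non-negative right-continuous payoff is a supremum over ordinary stopping times. The same holds for every non-negative optional payoff if prices have no predictable jumps. It is even enough to consider immediate exercise, together with stopping times that precede expiration with arbitrarily small probability. In every other filtration the formula fails for some continuous price and right-continuous payoff. For right-continuous payoffs in such filtrations, we confine randomization to the events on which the flow of information may stall. We also give a necessary and sufficient condition in discrete time.

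**Key words** American options – transaction costs – randomized stopping times – super-replication – consistent price systems – conditional atoms – duality.

## 1 Introduction

This paper concerns the smallest initial wealth with which the seller of an American option can meet her obligation without risk, when trades incur proportional costs. This amount is the *upper hedging price* $h_{\rm up}$. We ask when it can be found by examining one exercise strategy at a time. We first recall what is known.

Without frictions, $h_{\rm up}$ is the supremum of the expected discounted payoff over stopping times and martingale measures. For European options with transaction costs, martingale measures give way to *consistent price systems*, which are martingales compatible with the bid and ask prices (Jouini and Kallal, 1995; Kabanov, 1999; Campi and Schachermayer, 2006). For an American payoff $G$, expressed in units of the assets, these results suggest the formula

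$$h_{\rm up}=\sup_{\tau}\ \sup_{Z\in\mathcal P(\tau),\ Z_0^1=1}\mathbb E[Z_\tau\cdot G_\tau],\tag{1.1}$$

where $\mathcal P(\tau)$ is the set of price systems consistent up to the stopping time $\tau$.

Chalasani and Jha (2001) discovered that ordinary stopping times do not suffice on a finite event tree. Their main result, Theorem 9.1, represents $h_{\rm up}$ by means of *randomized* stopping times. Bouchard and Temam (2005) extended it to several assets and general probability spaces, and Roux and Zastawniak (2009) gave algorithms for computing it. In continuous time, De Vallière et al. (2009) treated càdlàg payoffs using *coherent price systems*, which weight the payoff over many dates. Bouchard and Chassagneux (2009) treated payoffs with left and right limits, using random measures on the time axis. All these representations spread the exercise over several dates along a single path.

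We show that the need for this is governed by a property of the filtration. Say that the filtration *stalls* if, on some event of positive probability, nothing new can be observed between two distinct dates. Event trees and Poisson filtrations stall, but a filtration that carries a Brownian motion does not. For non-negative payoffs, and assuming a strictly consistent price system, we prove the following.

1. If the filtration never stalls, (1.1) holds for every right-continuous payoff. If prices also have no predictable jumps, it holds for every optional payoff, with no path regularity (Theorem 8.2). Apart from $\tau=0$, only stopping times that precede expiration with probability less than $\varepsilon$ are needed, for any $\varepsilon>0$.
2. If the filtration stalls, (1.1) fails for some continuous stock price and some right-continuous payoff with physical delivery (Theorem 10.1).
3. In any filtration, randomization over finitely many stopping times represents the price of every optional payoff. For right-continuous payoffs it can be confined to the events on which a stall may begin (Theorem 8.1).

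To our knowledge these are the first general results that remove randomization from the continuous-time representations above.

That atomless randomness can replace a mixed strategy is an idea going back to Dvoretzky et al. (1951). Belomestny and Krätschmer (2016) use it in optimal stopping under model uncertainty. Such arguments match finitely many expectations at a time, whereas a price system must satisfy a conditional constraint at every date. We therefore work with portfolios. An exercise of tiny probability, placed so that the seller cannot prepare for it, constrains her position almost surely. By accumulating such threats and passing to a limit we obtain one hedge against all exercise strategies.

### 1.1 Outline of the paper

Sections 2 to 5 introduce the market, the dual variables, stalls and portfolios. Section 6 states the pricing problem and proves duality for finitely many exercise times, by the closure and separation method of Campi and Schachermayer (2006) and Bouchard and Temam (2005). Section 7 contains the main new argument, and Section 8 derives the representations. Section 9 treats discrete time, and includes a sharpening of the Chalasani–Jha theorem in its original model. Section 10 proves the converse results. Section 11 gives examples and Section 12 lists open questions.

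## 2 Market model

The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfies the usual conditions, and $\mathcal F_0$ is trivial. Martingales are taken càdlàg, and null sets are ignored. We write $\mathcal T$ for the set of stopping times with values in $[0,T]$. Throughout, $\varepsilon>0$ is arbitrary but fixed, and

$$\mathcal T_\varepsilon:=\{0\}\cup\{\tau\in\mathcal T:\ \mathbb P(\tau<T)<\varepsilon\}.$$

For $\varepsilon>1$ this is all of $\mathcal T$.

There are $d$ assets, the first being the bond, and positions are counted in units of the assets. The **prices** are given by càdlàg adapted $\mathbb R^d$-valued processes $\xi=(\xi^1,\dots,\xi^m)$. One unit of trade $k$ at time $t$ subtracts $\xi^k_t$ from the position. The unit vectors $e_1,\dots,e_d$ are among the $\xi^k$, so assets may be discarded. This covers the bid-ask matrices of Kabanov's model. For one stock with discounted price $S$ and cost rates $\lambda,\mu$, buying and selling correspond to

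$$\big((1+\lambda)S,\,-1\big)\quad\text{and}\quad\big(-(1-\mu)S,\,1\big).\tag{2.1}$$

Prices have **no predictable jumps** if $\xi_\rho=\xi_{\rho-}$ on $\{0<\rho\le T\}$ for every predictable time $\rho$.

The **solvency cone** $K_t$ is the convex cone generated by the $\xi^k_t$. We put

$$K_t^*:=\{y:\ y\cdot\xi^k_t\ge0\ \ \forall k\},\qquad K_t^\circ:=\{y:\ y\cdot\xi^k_t>0\ \ \forall k\}.$$

The following standard assumption is in force everywhere except in Proposition 9.2.

**Assumption 2.1 (Strictly consistent price system)** *There is a martingale $\hat Z$ such that $\kappa:=\min_k\inf_t\hat Z_t\cdot\xi^k_t>0$ almost surely.*

This excludes arbitrage, and also costless round trips between assets. It makes the open set $K_t^\circ$ non-empty, hence dense in $K_t^*$. Since $K_t$ is closed,

$$v\in K_t\iff y\cdot v\ge0\quad\forall y\in K_t^\circ\cap\mathbb Q^d.\tag{2.2}$$

An **American option** is an optional $\mathbb R^d$-valued process $G$ that is **non-negative**, meaning $G_t\in K_t$ for all $t$. Exercise at $\tau$ obliges the seller to deliver $G_\tau$. Our descriptions of the hedging endowments extend to payoffs that become non-negative after adding a constant vector: add the same vector to the endowment.

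## 3 Price systems and node-measures

**Definition 3.1** For $\tau\in\mathcal T$, $\mathcal P(\tau)$ is the set of martingales $Z$ with $Z_t\in K_t^*$ for all $t\le\tau$.

In the model (2.1), if $Z_0^1=1$, then $Z^1_\tau$ is the density of a measure under which $Z^2/Z^1$ is a martingale lying between the bid and ask prices up to $\tau$.

**Definition 3.2** A **node-measure** consists of times $\sigma_1,\dots,\sigma_J\in\mathcal T$ and integrable, $\mathcal F_{\sigma_j}$-measurable vectors $Y_j\in K^*_{\sigma_j}$ such that

$$Y_t^+:=\sum_j1_{\{\sigma_j>t\}}\,\mathbb E[Y_j\mid\mathcal F_t]\in K_t^*\qquad\forall t.\tag{3.1}$$

An endowment $x\in\mathbb R^d$ **dominates** the node-measure if

$$\sum_j\mathbb E[Y_j\cdot G_{\sigma_j}]\le\sum_j\mathbb E[Y_j]\cdot x.\tag{3.2}$$

The name comes from Chalasani and Jha (2001), and the vector form from Bouchard and Temam (2005). Both papers show how to factor a discrete-time node-measure into a pricing measure and a randomized stopping time.

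If all the $\sigma_j$ equal one stopping time $\tau$, there is no randomization. Then $Z_t:=\mathbb E[\sum_jY_j\mid\mathcal F_t]$ belongs to $\mathcal P(\tau)$, and (3.2) reads $\mathbb E[Z_\tau\cdot G_\tau]\le Z_0\cdot x$. Conversely, each $Z\in\mathcal P(\tau)$ gives a node-measure with $J=1$ and $Y_1=Z_\tau$.

**Definition 3.3** Let $R=(R_t)$ be a family of events with $R_t\in\mathcal F_t$. A node-measure **randomizes only on $R$** if there are $\tau\in\mathcal T_\varepsilon$ and dates $t_1,\dots,t_{J-1}$ such that

$$\sigma_J=\tau,\qquad\sigma_j=\begin{cases}t_j&\text{on }R_{t_j}\cap\{t_j<\tau\},\\ \tau&\text{elsewhere,}\end{cases}\qquad j<J.\tag{3.3}$$

Thus any weight placed before the final exercise time $\tau$ lies in $R$.

## 4 Conditional atoms and stalls

Let $\mathcal G\subset\mathcal H$ be $\sigma$-algebras. A non-null $E\in\mathcal H$ is a **conditional atom** of $\mathcal H$ over $\mathcal G$ if each $\mathcal H$-measurable subset of $E$ has the form $E\cap F$ with $F\in\mathcal G$.

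Write $[A]:=\{\mathbb P(A\mid\mathcal G)>0\}$ for the smallest event of $\mathcal G$ containing $A$. We call $A\in\mathcal H$ a **sample** of $E$ if $A\subset E$ and $[A]=[E]$. A $\mathcal G$-measurable inequality that holds on a sample of $E$ holds on all of $E$.

The next lemma is classical; compare Delbaen (2020, Theorem 1 and Lemma 1).

**Lemma 4.1 (Small samples)** *If $E\in\mathcal H$ contains no conditional atom, then it has samples of arbitrarily small probability.*

*Proof* Call $F\in\mathcal G$ *split* if $E\cap F$ is the union of disjoint sets $A,A'\in\mathcal H$ with $[A]=[A']=F$. The split sets are stable under countable disjoint unions and under passing to $\mathcal G$-measurable subsets. Hence there is a largest one, $F$.

Suppose $E':=E\setminus F$ is non-null. It is not a conditional atom, so some $B\subset E'$ in $\mathcal H$ differs from $E'\cap[B]$. Then $[B]\cap[E'\setminus B]$ is non-null, split and disjoint from $F$, a contradiction.

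Thus $E$ is the disjoint union of two samples, one of which has probability at most $\mathbb P(E)/2$. Repeat the argument with that sample. ■

**Definition 4.2** For $t<T$, the **stall event** $N_t\in\mathcal F_t$ is the essential union of the sets $\{\mathbb P(E\mid\mathcal F_t)>0\}$, over all $u\in(t,T]$ and all conditional atoms $E$ of $\mathcal F_u$ over $\mathcal F_t$. We put $N_T:=\emptyset$. The filtration **never stalls** if every $N_t$ is null, and **stalls** otherwise.

On a conditional atom, each $\mathcal F_u$-measurable variable coincides with an $\mathcal F_t$-measurable one. So there is no stall if, for all $t<u$, some $\mathcal F_u$-measurable variable has a continuous conditional distribution given $\mathcal F_t$. This holds if the filtration carries a Brownian motion or a Lévy process of infinite activity, whether or not prices depend on it.

## 5 Portfolios

We use predictable portfolios of finite variation, as in Campi and Schachermayer (2006). A **strategy** is a predictable process $L=(L^1,\dots,L^m)$ with finite non-decreasing components and $L_0=0$. Here $L^k$ is the cumulative volume of trade $k$, and $|L|:=\sum_kL^k$. Paths may jump from either side.

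For a càdlàg function $f$ and a non-decreasing function $\ell$ with continuous part $\ell^c$, let

$$\int_0^tf\,d\ell:=\int_0^tf\,d\ell^c+\sum_{0<s\le t}f_{s-}(\ell_s-\ell_{s-})+\sum_{0\le s<t}f_s(\ell_{s+}-\ell_s).\tag{5.1}$$

The **portfolio** with endowment $x$ and strategy $L$ is

$$V_t:=x-\sum_k\int_0^t\xi^k\,dL^k.$$

It is the sum of a càdlàg predictable process and a left-continuous adapted process of finite variation. Hence it is predictable and locally bounded. We need three further properties.

First, (5.1) gives

$$y\in K_u^*\quad\forall u\in[s,t)\quad\Longrightarrow\quad y\cdot V_s\ge y\cdot V_t.\tag{5.2}$$

Second, if $\ell^n_t\to\ell_t$ for all $t$, then the integrals (5.1) converge for all $t$. Indeed, for $f=1_{[a,b)}$ the integral is $\ell_{b\wedge t}-\ell_{a\wedge t}$, and linear combinations of such indicators approximate any càdlàg $f$ uniformly on $[0,T)$.

Third, for every martingale $Z$,

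$$Z_t\cdot V_t+\sum_k\int_0^tZ\cdot\xi^k\,dL^k=Z_0\cdot x+\int_0^tV\cdot dZ,\tag{5.3}$$

and the right side is a local martingale. This is the usual product rule (Jacod and Shiryaev, 2003, I.4.49), applied separately to the càdlàg predictable part of $V$ and to its right jumps.

The following compactness property is due to Campi and Schachermayer (2006). Its proof is recalled in Appendix A.

**Lemma 5.1 (Limits of strategies)** *Suppose $\mathbb E[\kappa|L_T^n|]\le C$ for all $n$. Then there are $\bar L^n\in\operatorname{conv}(L^n,L^{n+1},\dots)$ and a strategy $L$ such that, almost surely, $\bar L^n_t\to L_t$ for all $t$. Moreover $\mathbb E[\kappa|L_T|]\le C$.*

We call $L$ a **limit** of $(L^n)$. For a fixed endowment, the portfolios $\bar V^n$ of $\bar L^n$ converge to the portfolio $V$ of $L$ at all times. Consequently, a closed convex constraint on the position at a given time holds for $V(\omega)$ if it holds for $V^n(\omega)$ for all large $n$.

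## 6 Hedging and the pricing problem

A portfolio, or its strategy, **covers** $\sigma\in\mathcal T$ if $V_\sigma-G_\sigma\in K_\sigma$. Let $\Gamma$ be the set of endowments from which a single portfolio covers every $\sigma\in\mathcal T$. The **upper hedging price** is

$$h_{\rm up}:=\inf\{z:\ ze_1\in\Gamma\},\qquad\inf\emptyset:=\infty.$$

As in Roux and Zastawniak (2009), liquidation at exercise incurs transaction costs. Chalasani and Jha (2001) waive these costs for simplicity.

A portfolio is **bounded below up to $\tau$** if $V_t+w\in K_t$ for all $t\le\tau$ and some constant $w\in\mathbb R^d$. Let $h^\tau_{\rm up}$ be the infimum of those $z$ for which such a portfolio, started at $ze_1$, covers $\tau$. Then

$$h^*_{\rm up}:=\sup_{\tau\in\mathcal T}h^\tau_{\rm up}$$

is the cost of what Chalasani and Jha call an *adaptive hedge*, for which the buyer announces his exercise strategy in advance.

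By the optional section theorem, a portfolio that covers all stopping times has $V_t-G_t\in K_t$, and hence $V_t\in K_t$, for all $t$. Therefore $h^*_{\rm up}\le h_{\rm up}$.

**Proposition 6.1 (Weak duality)** *Suppose a portfolio with endowment $x$ covers $\sigma_1,\dots,\sigma_J$ and is bounded below up to $\max_j\sigma_j$. Then $x$ dominates every node-measure with these times.*

*Proof* Let $W:=V+w$ be solvent up to $\max_j\sigma_j$, and put

$$U_t:=\sum_j\mathbb E[Y_j\mid\mathcal F_t]\cdot W_{t\wedge\sigma_j}=\sum_j1_{\{\sigma_j\le t\}}Y_j\cdot W_{\sigma_j}+Y_t^+\cdot W_t\ \ge0.$$

By (5.3), $U+\sum_k\int Y^+\cdot\xi^k\,dL^k$ is a local martingale. The integrals are non-negative by (3.1), so this process is a non-negative supermartingale and $\mathbb EU_T\le U_0$. Now use $Y_j\cdot W_{\sigma_j}\ge Y_j\cdot(G_{\sigma_j}+w)$ and cancel the terms in $w$. ■

For a given endowment $x$, let $\mathcal L$ be the convex set of strategies with

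$$\mathbb E[\kappa|L_T|]\le\hat Z_0\cdot x.$$

By Lemma 5.1, every sequence in $\mathcal L$ has a limit in $\mathcal L$.

**Proposition 6.2 (Finitely many exercise times)** *Let $\sigma_1,\dots,\sigma_J\in\mathcal T$ satisfy $\sigma_j\le\sigma_J=:\tau$. If $x$ dominates every node-measure with these times, then some $L\in\mathcal L$ covers them all.*

*Proof* We obtain an a priori bound, deduce that the hedgeable claims form a closed cone, and identify its polar. All strategies are stopped at $\tau$.

Call $V$ *admissible* if $\hat Z\cdot(V+w)\ge0$ on $[0,\tau]$ for some constant $w$. We claim that if $V$ is admissible and $V_\tau+w'\in K_\tau$ for a constant $w'$, then

$$\hat Z\cdot(V+w')\ge0\ \text{ on }[0,\tau],\qquad\mathbb E[\kappa|L_\tau|]\le\hat Z_0\cdot(V_0+w').\tag{6.1}$$

Let $C:=\sum_k\int\hat Z\cdot\xi^k\,dL^k$, so that $C\ge\kappa|L|$. Up to $\tau$, the process $\hat Z\cdot(V+w)+C$ is a non-negative local martingale, and so a supermartingale. Hence $U:=\hat Z\cdot(V+w')+C$ is also a supermartingale up to $\tau$. For stopping times $\rho\le\tau$ we get

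$$U_\rho\ge\mathbb E[U_\tau\mid\mathcal F_\rho]\ge\mathbb E[C_\tau\mid\mathcal F_\rho]\ge C_\rho.$$

Optional section gives the first part of (6.1), and $\rho=0$ gives the second.

Let $\mathcal C$ be the convex cone of those $g\in\prod_jL^\infty(\mathcal F_{\sigma_j};\mathbb R^d)$ for which an admissible portfolio with $V_0=0$ satisfies $V_{\sigma_j}-g_j\in K_{\sigma_j}$ for all $j$. If the coordinates of $g$ are bounded by $b$, then (6.1) applies with $w'=(b,\dots,b)$. Lemma 5.1 therefore shows that $\mathcal C$ contains the almost sure limits of its uniformly bounded sequences. By Fact A.2 it is weak\*-closed.

Let $(Y_j)\in\prod_jL^1(\mathcal F_{\sigma_j};\mathbb R^d)$ satisfy $\sum_j\mathbb E[Y_j\cdot g_j]\le0$ on $\mathcal C$. We apply this to two kinds of elements, with $E$ always chosen so that they are bounded.

- Take $L=0$ and $g_j=-\xi^k_{\sigma_j}1_E$ for one $j$, with $E\in\mathcal F_{\sigma_j}$ and the other components zero. This gives $Y_j\in K^*_{\sigma_j}$.
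- Take the single trade $L^k=1_E1_{(t,T]}$ with $E\in\mathcal F_t$, and $g_j=V_{\sigma_j}=-\xi^k_t1_{E\cap\{\sigma_j>t\}}$. This gives $Y_t^+\in K_t^*$ for each $t$, and then for all $t$ simultaneously by right-continuity.

Thus $(Y_j)$ is a node-measure.

Since $Y_j\cdot G_{\sigma_j}\ge0$, the hypothesis and the bipolar theorem show that $(G_{\sigma_j}1_{\{|G_{\sigma_j}|\le n\}}-x)_j\in\mathcal C$ for each $n$. Start the corresponding strategy $L^n$ from $x$. Its portfolio is admissible and solvent at $\tau$, so $L^n\in\mathcal L$ by (6.1). A limit of $(L^n)$ covers every $\sigma_j$. ■

The next result lets us dispense with path regularity. The use of a strictly concave functional is a familiar device in convex compactness; see Žitković (2010).

**Proposition 6.3 (From countably many times to all)** *If every countable subset of $\mathcal T$ is covered by some $L\in\mathcal L$, then $x\in\Gamma$.*

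*Proof* Let $I(L)$ be the finite collection of non-decreasing processes $\int(\xi^{k,i})^\pm\,dL^k$, where $\xi^{k,i}$ is the $i$th coordinate of $\xi^k$. It is linear in $L$ and determines $V$. Let $q_1,q_2,\dots$ enumerate $T$ and the rationals of $[0,T]$. Summing over the components $I^\alpha$ of $I$, put

$$\Psi(L):=\sum_n2^{-n}\sum_\alpha\mathbb E\big[1-\exp(-I^\alpha_{q_n}(L))\big].$$

For countable $\Sigma\subset\mathcal T$, maximize $\Psi$ over the strategies in $\mathcal L$ that cover $\Sigma$. The maximum $\psi(\Sigma)$ is attained, by Lemma 5.1, concavity and bounded convergence. By strict concavity, all maximizers have the same values $I_{q_n}$.

The function $\psi$ decreases as $\Sigma$ grows. So the union $\Sigma_0$ of a minimizing sequence of countable sets minimizes $\psi$. A maximizer for any countable $\Sigma\supset\Sigma_0$ is then a maximizer for $\Sigma_0$. All these maximizers therefore share the process $I_+$ of right limits. By monotonicity they also share $I_t$, except possibly at the jump times of $I_+$. Let $\rho_1,\rho_2,\ldots\in\mathcal T$ exhaust these jump times.

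Let $L$ be a maximizer for $\Sigma_0\cup\{\rho_1,\rho_2,\dots\}$. Given $\sigma\in\mathcal T$, let $L'$ be a maximizer for $\Sigma_0\cup\{\sigma\}$. Where $\sigma$ equals some $\rho_j$, we have $V_\sigma-G_\sigma\in K_\sigma$ by the choice of $L$. Elsewhere $V_\sigma=V'_\sigma$. Thus $L$ covers $\sigma$. ■

## 7 Threats of exercise

Fix the endowment $x$. We first break the seller's obligation into scalar constraints.

**Definition 7.1** A **test** is a triple $(\sigma,y,c)$, where $\sigma$ is a stopping time with values in $[0,T]\cup\{\infty\}$ and $y\in\mathbb R^d$, $c\in\mathbb R$ are constants, such that

$$y\in K_\sigma^\circ\quad\text{and}\quad y\cdot G_\sigma>c\qquad\text{on }\{\sigma<\infty\}.$$

A portfolio **passes the test before $\tau$** if $y\cdot V_\sigma\ge c$ on $\{\sigma<\tau\}$. A countable family $\Theta$ of tests is **manageable** if, for each $\tau\in\mathcal T_\varepsilon$, some $L\in\mathcal L$ covers $\tau$ and passes every test of $\Theta$ before $\tau$.

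For $\sigma\in\mathcal T$ and $E\in\mathcal F_\sigma$, let $\Theta(\sigma,E)$ consist of the tests $(\sigma',y,c)$ with $y,c$ rational, where $\sigma'=\sigma$ on $E\cap\{y\in K^\circ_\sigma,\ y\cdot G_\sigma>c\}$ and $\sigma'=\infty$ elsewhere. By (2.2),

$$V\text{ passes }\Theta(\sigma,E)\text{ before }\tau\iff V_\sigma-G_\sigma\in K_\sigma\ \text{ on }E\cap\{\sigma<\tau\}.\tag{7.1}$$

**Remark 7.2** The union of an increasing sequence of manageable families is manageable. For each $\tau$, take a limit of the corresponding strategies.

The central observation is that many tests can be added at no cost to the seller.

**Proposition 7.3 (Adding tests)** *A manageable family remains manageable after adding countably many tests $(\sigma,y,c)$, each of one of the following types.*

*(a) $G$ is right-continuous, $\sigma$ takes only the values $t$ and $\infty$, and $\{\sigma=t\}$ is disjoint from $N_t$.*

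*(b) The filtration never stalls, prices have no predictable jumps, and on $\{\sigma<\infty\}$ we have $\sigma>0$ and $\xi_\sigma=\xi_{\sigma-}$.*

*(c) $\sigma$ is totally inaccessible.*

*Proof* By Remark 7.2 it suffices to add one test to a manageable family $\Theta$. Fix $\tau\in\mathcal T_\varepsilon$. Tests impose nothing before time $0$, so assume $\mathbb P(\tau<T)<\varepsilon$. Put $E:=\{\sigma<\tau\}$.

*The common step.* In each case we will choose stopping times $\rho_n$ and events $A_n\in\mathcal F_{\rho_n}$ with

$$A_n\subset\{\rho_n<\tau\},\qquad\sum_n\mathbb P(A_n)<\infty.$$

Let $\tau_n:=\rho_n$ on $A_n$ and $\tau_n:=\tau$ elsewhere. This is a stopping time, and it lies in $\mathcal T_\varepsilon$ for large $n$. Choose $L^n\in\mathcal L$ that covers $\tau_n$ and passes $\Theta$ before $\tau_n$. Let $L\in\mathcal L$ be a limit of $(L^n)$, with portfolio $V$.

By the Borel–Cantelli lemma, almost surely $\tau_n=\tau$ for all large $n$. Hence $V$ covers $\tau$ and passes $\Theta$ before $\tau$. It remains to choose $\rho_n$ and $A_n$ so as to secure the new test.

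*Type (a): a threat just after $\sigma$.* We may assume $t<T$. For large $n$ let $\rho_n:=t+1/n$ and

$$E_n:=E\cap\{\rho_n<\tau\}\cap\{y\in K_u^*\ \ \forall u\in[t,\rho_n]\}\cap\{y\cdot G_{\rho_n}\ge c\}.$$

By right-continuity of $\xi$ and $G$, each point of $E$ lies in $E_n$ for all large $n$. The event $E_n$ is disjoint from $N_t$, so it contains no conditional atom of $\mathcal F_{\rho_n}$ over $\mathcal F_t$. Let $A_n$ be a sample of $E_n$ with probability at most $2^{-n}$.

On $A_n$, (5.2) and the covering of $\tau_n$ give

$$y\cdot V_t^n\ge y\cdot V^n_{\rho_n}\ge y\cdot G_{\rho_n}\ge c.$$

The inequality $y\cdot V_t^n\ge c$ is $\mathcal F_t$-measurable, so it holds on all of $E_n$. In the limit, $y\cdot V_t\ge c$ on $E$.

*Type (b): a threat decided just before $\sigma$.* Let $\rho_n:=\sigma$ and $t_i:=i/n$. For $i\ge0$ with $t_{i+1}<T$, put

$$E_{n,i}:=E\cap\{t_{i+1}<\sigma\le t_{i+2}\}\cap\{y\in K_u^*\ \ \forall u\in[t_i,\sigma]\},$$

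$$D_{n,i}:=\{\mathbb P(E_{n,i}\mid\mathcal F_{t_{i+1}})>0\}.$$

Apply Lemma 4.1 to $\mathcal F_{t_i}\subset\mathcal F_{t_{i+1}}$ to obtain samples $B_{n,i}$ of $D_{n,i}$ with $\sum_i\mathbb P(B_{n,i})\le2^{-n}$. Set

$$A_n:=\bigcup_i(B_{n,i}\cap E_{n,i})\in\mathcal F_\sigma.$$

On $B_{n,i}\cap E_{n,i}$ we have $y\cdot V^n_{t_i}\ge y\cdot V^n_\sigma\ge c$. Thus the $\mathcal F_{t_{i+1}}$-event $B_{n,i}\cap\{y\cdot V^n_{t_i}<c\}$ is disjoint from $E_{n,i}$. It is contained in $D_{n,i}$, so it is null. The sample property now gives

$$y\cdot V^n_{t_i}\ge c\quad\text{on }D_{n,i}\supset E_{n,i}.\tag{7.2}$$

Fix a point of $E$. Since $y\in K_\sigma^\circ$ and $\xi_{\sigma-}=\xi_\sigma$, we have $y\in K_u^*$ on $[r,\sigma]$ for every $r<\sigma$ close enough to $\sigma$. For large $n$ the point lies in some $E_{n,i}$ with $t_i\ge r$. Then (5.2) and (7.2) give $y\cdot V^n_r\ge c$. Hence $y\cdot V_r\ge c$, and letting $r\uparrow\sigma$ gives $y\cdot V_{\sigma-}\ge c$ on $E$.

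Finally, replace $L$ by its left-continuous version $L_-$, which is also in $\mathcal L$. The left jumps of the predictable process $L$ are exhausted by predictable times, at which $\xi$ is continuous. By (5.1), the new portfolio is therefore $V_-$, and $V_{t-}-V_t\in K_t$ for all $t$. So it still covers $\tau$ and passes $\Theta$ before $\tau$, and it also passes the new test.

*Type (c): a threat decided by $\sigma$ itself.* Redefine $\sigma$ to be $\infty$ off $E$; it remains totally inaccessible. The compensator $\Lambda$ of $1_{\{\sigma\le t\}}$ is continuous, and

$$\mathbb E[H_\sigma1_E]=\mathbb E\int_0^TH\,d\Lambda\qquad\text{for predictable }H\ge0.\tag{7.3}$$

In particular $\mathbb E\Lambda_T\le1$. Let $\rho_n:=\sigma$ and

$$O_n:=\bigcup_{i\ge0}\Big(\frac in,\frac{i+2^{-n}}n\Big),\qquad A_n:=E\cap\{\Lambda_\sigma\in O_n\}.$$

By (7.3), $\mathbb P(A_n)\le2^{-n}\,\mathbb E[\Lambda_T+1/n]\le2^{1-n}$.

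On $A_n$ we have $y\cdot V^n_\sigma\ge c$. Since $V^n$ is predictable, (7.3) shows that, almost surely, $y\cdot V^n_s\ge c$ for $d\Lambda$-almost every $s$ with $\Lambda_s\in O_n$.

Consider the disjoint time intervals $\{s:\ i/n<\Lambda_s<(i+1)/n\}$. Together they carry $d\Lambda$, and each has mass at most $1/n$. Each non-empty one gives positive mass to $\{\Lambda\in O_n\}$, and so contains a time at which $y\cdot V^n\ge c$. On such an interval, $(c-y\cdot V^n)^+$ is at most the oscillation of $y\cdot V^n$ there. With $\beta:=\sup_{s,k}|y\cdot\xi^k_s|<\infty$, summing over the intervals gives

$$\int_0^T(c-y\cdot V^n_s)^+\,d\Lambda_s\le\frac{\beta\,|L^n_T|}{n}.$$

By convexity the same inequality holds for $\bar V^n$ and $\bar L^n$, and its right side then tends to zero almost surely. Fatou's lemma gives $y\cdot V\ge c$, $d\Lambda$-almost everywhere. By (7.3), $y\cdot V_\sigma\ge c$ on $E$. ■

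## 8 Representations of the upper hedging price

We begin with the representation that holds in every filtration.

**Theorem 8.1 (Where randomization is needed)** *Let Assumption 2.1 hold, and let $G$ be an American option.*

1. *$x\in\Gamma$ if and only if $x$ dominates every node-measure.*
2. *If $G$ is right-continuous, then $x\in\Gamma$ if and only if $x$ dominates every node-measure that randomizes only on the stall events $(N_t)$.*

*Proof* Necessity follows from Proposition 6.1 in both parts.

For sufficiency in part 1, append $T$ to any finite set of stopping times and apply Proposition 6.2. Taking limits, we can cover any countable set by a strategy in $\mathcal L$. Proposition 6.3 gives $x\in\Gamma$.

For part 2, apply Proposition 6.2 to the times (3.3) with $R=N$. By (7.1), the family $\bigcup_{j<J}\Theta(t_j,N_{t_j})$ is manageable for any finite set of dates. By Remark 7.2, so is the union over all rational dates. Proposition 7.3(a) lets us add $\Theta(t,\Omega\setminus N_t)$ for all rational $t$.

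Taking $\tau=T$, we obtain a portfolio that covers $T$ and every rational date. Let $t<T$ and $y\in K_t^\circ$. For rational $q>t$ close enough to $t$, (5.2) gives

$$y\cdot V_t\ge y\cdot V_q\ge y\cdot G_q.$$

Let $q\downarrow t$ and use (2.2). This shows that $V_t-G_t\in K_t$ for all $t$. ■

**Theorem 8.2 (Upper hedging price without randomization)** *Let Assumption 2.1 hold, and suppose the filtration never stalls. Let $G$ be an American option. Suppose that either (i) $G$ is right-continuous, or (ii) prices have no predictable jumps. Then, for every $\varepsilon>0$,*

$$\Gamma=\{x:\ \mathbb E[Z_\tau\cdot G_\tau]\le Z_0\cdot x\quad\forall\tau\in\mathcal T_\varepsilon,\ Z\in\mathcal P(\tau)\},\tag{8.1}$$

$$h_{\rm up}=h^*_{\rm up}=\sup_{\tau\in\mathcal T_\varepsilon}\ \sup_{Z\in\mathcal P(\tau),\ Z_0^1=1}\mathbb E[Z_\tau\cdot G_\tau].\tag{8.2}$$

*If $h_{\rm up}$ is finite, then $h_{\rm up}e_1\in\Gamma$.*

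*Proof* In case (i), (8.1) is Theorem 8.1(2) with all $N_t$ null.

In case (ii), only sufficiency needs proof. Let $x$ belong to the right side of (8.1). Taking $\tau=0$ gives $x-G_0\in K_0$, so every portfolio covers time $0$. Proposition 6.2 with $J=1$ shows that the empty family of tests is manageable.

Since $\mathcal F_0$ is trivial, any other $\sigma\in\mathcal T$ is strictly positive. Put $E:=\{\xi_\sigma=\xi_{\sigma-}\}$. The tests in $\Theta(\sigma,E)$ have type (b). Those in $\Theta(\sigma,\Omega\setminus E)$ have type (c), because prices have no predictable jumps. Apply Proposition 7.3, take $\tau=T$, and use (7.1). It follows that every countable set of stopping times is covered by some $L\in\mathcal L$. Proposition 6.3 gives $x\in\Gamma$.

Let $z$ denote the last expression in (8.2). By Proposition 6.1, $z\le h^*_{\rm up}\le h_{\rm up}$. Suppose $z<\infty$, and take $\tau\in\mathcal T_\varepsilon$, $Z\in\mathcal P(\tau)$ and $\delta>0$. Since $\hat Z_0^1>0$, we can normalize $Z+\delta\hat Z$ to obtain

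$$\mathbb E[Z_\tau\cdot G_\tau]\le\mathbb E[(Z_\tau+\delta\hat Z_\tau)\cdot G_\tau]\le z\,(Z_0^1+\delta\hat Z_0^1).$$

Letting $\delta\downarrow0$ and using (8.1) gives $ze_1\in\Gamma$. ■

Under these hypotheses, knowing the buyer's strategy in advance does not lower the seller's worst-case cost.

## 9 The case of discrete time

A **discrete-time model** is one in which $T$ is an integer and $\mathcal F_t$, $\xi_t$, $G_t$ depend only on $\lfloor t\rfloor$. At an integer $t\ge1$, the position $V_t$ is then $\mathcal F_{t-1}$-measurable and $V_{t-1}-V_t\in K_{t-1}$. If $L$ covers the integer dates, then $L_{\lfloor\cdot\rfloor}$ is a strategy with portfolio $V_{\lfloor\cdot\rfloor}$, and it covers all stopping times.

Thus $\Gamma$ is the usual discrete-time set of hedging endowments, with exercise decided before rebalancing, as in Chalasani and Jha (2001). Bouchard and Temam (2005) use the opposite order. Their counterexample to the stopping-time formula relies on that order at time $0$, so it does not conflict with the next theorem.

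For $t=1,\dots,T-1$, let $R_t$ be the essential union of the conditional atoms of $\mathcal F_t$ over $\mathcal F_{t-1}$. Put $R_0=R_T:=\emptyset$.

**Theorem 9.1 (Discrete time)** *In a discrete-time model satisfying Assumption 2.1, $x\in\Gamma$ if and only if $x$ dominates every node-measure with integer-valued times that randomizes only on $(R_t)$. If all the $R_t$ are null, then (8.1) and (8.2) hold with $\tau$ restricted to integer values.*

*Proof* Necessity is again Proposition 6.1. For sufficiency, use only integer-valued members of $\mathcal T_\varepsilon$ in Definition 7.1. As in Theorem 8.1, the family $\bigcup_t\Theta(t,R_t)$ is manageable, and $\tau=0$ gives $x-G_0\in K_0$.

Consider a test $(\sigma,y,c)\in\Theta(t,\Omega\setminus R_t)$ with $1\le t<T$. In the common step of Proposition 7.3, take $\rho_n:=t$. Let $A_n$ be a sample of $E=\{\sigma<\tau\}$ for $\mathcal F_{t-1}\subset\mathcal F_t$, of probability at most $2^{-n}$. Then $\tau_n$ is integer-valued. The inequality $y\cdot V^n_t\ge c$ holds on $A_n$ and is $\mathcal F_{t-1}$-measurable. It therefore holds on $E$, and it passes to the limit.

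By Remark 7.2 all these tests can be added. Taking $\tau=T$ gives a portfolio that covers every integer date. Formula (8.2) follows from (8.1) as before. ■

On a finite tree every node is a conditional atom. Even there, randomization can be confined to the places where the *pricing measure* does not branch.

We state this in the original model of Chalasani and Jha, with one stock, cash settlement, free liquidation at exercise and no assumption on arbitrage. Write $v>u$ if node $v$ is a strict descendant of $u$, and let $S^*,G^*$ be the discounted price and payoff. Let $Q(\lambda,\mu)$ be the polytope of probability weights $q$ on the nodes such that, at every node $u$,

$$(1-\mu)S^*(u)\sum_{v>u}q(v)\le\sum_{v>u}q(v)S^*(v)\le(1+\lambda)S^*(u)\sum_{v>u}q(v).\tag{9.1}$$

Their Theorem 9.1 states that the upper hedging price is the maximum of $\sum_uq(u)G^*(u)$ over $Q(\lambda,\mu)$. Say that $q$ **randomizes at $v$** if it charges both $v$ and some node $w>v$. The proof below adapts the perturbation they use for zero costs in their Theorem 6.7.

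**Proposition 9.2 (Event trees)** *The maximum is attained by some $q$ with the following property. If $q$ randomizes at $v$, then $v$ is not the root, and $q$ vanishes on the subtrees rooted at the siblings of $v$.*

*Proof* Take an optimal extreme point $q$, and suppose it randomizes at $v$ and charges the subtree of a sibling $v'$. Let $B_1:=\{v\}$, $B_2:=\{w:w>v\}$ and $B_3:=\{w:w\ge v'\}$. The three vectors

$$z_i:=\sum_{w\in B_i}q(w)\,(1,S^*(w))\in\mathbb R^2$$

satisfy a non-trivial relation $\sum_ic_iz_i=0$. For small $\delta>0$, let $q^\pm$ be obtained by multiplying $q$ by $1\pm\delta c_i$ on $B_i$.

The total mass is unchanged. For $u$ in one of the $B_i$, all terms of (9.1) are multiplied by one positive factor. For all other $u$ they are unchanged. So $q$ is the midpoint of two distinct elements of $Q(\lambda,\mu)$, a contradiction.

If $v$ is the root, rescale $B_1$ and $B_2$ alone, preserving the total mass, to reach the same contradiction. ■

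## 10 Conditions under which randomization is necessary

The conditions on the filtration in Theorems 8.2 and 9.1 cannot be weakened.

**Theorem 10.1 (Characterization of the filtrations)** *For a given filtration, the following statements are equivalent.*

1. *The filtration never stalls.*
2. *Formula (1.1) holds for every market satisfying Assumption 2.1 and every right-continuous American option.*
3. *$h_{\rm up}=h^*_{\rm up}$ for every such market and option.*

*For a discrete-time filtration, statements 2 and 3, restricted to discrete-time models, are each equivalent to all the $R_t$ being null.*

*Proof* Theorem 8.2 shows that 1 implies 2, and Proposition 6.1 shows that 2 implies 3. Suppose now that $E$ is a conditional atom of $\mathcal F_t$ over $\mathcal F_s$, with $s<t$. We construct a market and an option with $h^*_{\rm up}<h_{\rm up}$.

Use the model (2.1) with any rates such that $a:=1+\lambda$ and $b:=1-\mu$ satisfy $a>b>0$. Fix $r\in(s,t)$ and $\theta\in(1,a/b)$. Let $S$ be deterministic, continuous and non-decreasing, equal to $1$ up to time $s$ and to $\theta$ from time $r$ on. Assumption 2.1 holds with $\hat Z=(1,z)$ for any $z\in(b\theta,a)$.

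Let $M_u:=\mathbb P(E\mid\mathcal F_u)$ and

$$G_u:=1_{\{M_u>0\}}\times\begin{cases}(0,0),&u<r,\\(0,1),&r\le u<t,\\(a,0),&u\ge t.\end{cases}\tag{10.1}$$

A non-negative martingale is absorbed at zero, so $G$ is right-continuous.

We first show that $h^*_{\rm up}\le a$. Given $\tau$, put $D:=\{r\le\tau<t\}$. Since $E$ is a conditional atom, $D\cap E=F\cap E$ for some $F\in\mathcal F_s$. The event $(D\triangle F)\cap\{\tau\ge r\}$ belongs to $\mathcal F_\tau$ and is disjoint from $E$, so $M_\tau=0$ on it.

Start with cash $a$, buy one share at time $s$ on $F$, and otherwise do nothing. This portfolio is always non-negative, and it equals $G_\tau$ whenever $G_\tau\ne0$. Hence $h^\tau_{\rm up}\le a$.

Next choose $p\in(0,1)$ with $pa\theta+(1-p)b\theta=a$. At the times $r$ and $t$, place the vectors

$$Y_1:=\frac{pM_r}{\mathbb P(E)}\,(1,a\theta),\qquad Y_2:=\frac{(1-p)M_t}{\mathbb P(E)}\,(1,b\theta).$$

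Then $Y_u^+$ is a non-negative multiple of $(1,a)$ for $u<r$, and of $(1,b\theta)$ for $r\le u<t$. Since $bS_u\le a\le aS_u$, this is a node-measure. Proposition 6.1 gives

$$h_{\rm up}\ge pa\theta+(1-p)a>a.\tag{10.2}$$

In discrete time, sufficiency is Theorem 9.1. For necessity, let $E$ be a conditional atom of $\mathcal F_r$ over $\mathcal F_{r-1}$, with $1\le r<T$. Take $s=r-1$ and $t=r+1$, and let $S$ jump from $1$ to $\theta$ at $r$. Now $D\in\mathcal F_r$, and the same argument applies. ■

## 11 Examples

The first example shows a Brownian motion closing the gap between adaptive and full hedging, although neither prices nor payoffs depend on it.

**Example 11.1** *(An unlikely exercise that determines the price.)* In the construction above take $E=\Omega$, $s=0$, $r=1$, $t=T=3$, $\lambda=2$, $\mu=0$ and $\theta=2$. The option delivers one share on $[1,3)$ and cash $3$ at time $3$. Here $p=1/4$.

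Holding $3/4$ of a share and cash $3/2$ covers all exercise times and costs $15/4$. With (10.2), this gives $h_{\rm up}=15/4$ in any filtration. In the trivial filtration, $h^*_{\rm up}=3$.

Now let the filtration be generated by a Brownian motion $W$. Take any $B\in\sigma(W_2-W_1)$ with $0<\mathbb P(B)<1$, and let $\tau=2$ on $B$ and $\tau=3$ elsewhere. Let $Z$ be the martingale with

$$Z_3=\frac{1_B}{4\,\mathbb P(B)}\,(1,6)+\frac{3\cdot1_{B^c}}{4\,\mathbb P(B^c)}\,(1,2).$$

It equals $(1,3)$ up to time $1$, and afterwards it is a non-negative combination of $(1,6)$ and $(1,2)$. So $Z\in\mathcal P(\tau)$, and $\mathbb E[Z_\tau\cdot G_\tau]=15/4$ however small $\mathbb P(B)$ is. ■

The second example shows that alternatives (i) and (ii) of Theorem 8.2 cannot both be dropped.

**Example 11.2** *(A Bermudan option at a predictable jump.)* Keep the Brownian filtration and the cost rates, but let $S$ jump from $1$ to $2$ at time $1$. Let $G_1=(0,1)$, $G_3=(3,0)$, and $G=0$ at all other times. The same node-measure gives $h_{\rm up}\ge15/4$.

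For any $\tau$, the event $\{\tau=1\}$ belongs to $\mathcal F_1=\mathcal F_{1-}$. On this event the seller can buy a share immediately before the jump, at cost $3$. Elsewhere she keeps her cash. Hence $h^*_{\rm up}\le3$. ■

## 12 Concluding remarks

For right-continuous payoffs in markets with a strictly consistent price system, transaction costs alone do not make randomized exercise necessary. The flow of information must also stall, as it does between the dates of an event tree.

Several questions remain. Our threats rely on (5.2) and on the non-empty interior of $K_t^*$, so markets in which some assets trade without cost need a different argument. It would also be useful to know how fast $h_{\rm up}-h^*_{\rm up}$ decays, if it does, along event trees that approximate a diffusion. Finally, we have not studied the lower hedging price.

## A Appendix: Convex compactness

We use two standard facts; see Delbaen and Schachermayer (2006). *Forward convex combinations* of a sequence $(f_n)$ are elements $\bar f_n\in\operatorname{conv}(f_n,f_{n+1},\dots)$.

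**Fact A.1 (Komlós)** *A sequence of non-negative random variables that is bounded in $L^1$ has forward convex combinations converging almost surely to a finite limit.*

**Fact A.2 (Krein–Šmulian)** *A convex cone in $L^\infty$ of a finite measure space is weak\*-closed if it contains the almost sure limits of its uniformly bounded sequences.*

The product space in Proposition 6.2 is $L^\infty$ of a disjoint union of finitely many probability spaces, so Fact A.2 applies to it.

*Proof of Lemma 5.1* The variables $|L^n_T|$ are bounded in $L^1$ under the equivalent measure with density proportional to $\kappa\wedge1$. Forward convex combinations preserve almost sure convergence. So Fact A.1 and a diagonal argument give combinations that converge at $T$ and at every rational date.

The right limits of the limiting values form a non-decreasing càdlàg adapted process. By monotonicity, the combinations converge at all its continuity points in $(0,T)$. Its jumps are exhausted by countably many stopping times, and a second diagonal argument gives convergence at these times too.

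The pointwise limit $L$, set to zero on the exceptional null set, is predictable and non-decreasing. Fatou's lemma gives the bound. ■
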